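\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Erlang bounds for the loss system and the machine repair problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vlasiou and Adan observed numerically that the mean waiting time of the server in the machine repair problem hardly depends on the shape of the preparation time distribution. They traced this to the insensitivity of Erlang's loss formula, which however requires Poisson input. We show that the formula survives as an inequality. In the $GI/GI/N/N$ loss system it is an upper bound on the loss probability if the interarrival times are NBUE, and a lower bound if they are NWUE. This holds for every $N$ and every holding time distribution with finite mean, and for each such input the bound is the best possible given the mean holding time. In the machine repair problem the formula bounds the idle fraction of the server in the same way if the service times have a monotone failure rate, or if there are two machines and the service times are NBUE or NWUE. For NBUE service times and $N\geqslant3$ machines we obtain the upper bound with $N-1$ in place of $N$. Finally, for any interarrival or service time with finite squared coefficient of variation $c_A^2$, the loss probability and the idle fraction lie within $3\sqrt{(1+c_A^2)/N}$ of $(1-N/\rho)^+$, where $\rho$ is the offered load.
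\end{abstract}
\maketitle

\section{Introduction}
This paper is about what remains of Erlang's loss formula when the input is not Poisson. For Poisson arrivals the formula gives the fraction of customers turned away by $N$ servers, and it needs only the mean of the holding time. For general renewal arrivals and general holding times no such formula is available.

As an example, take a ward with $N$ beds that receives one referral every day and sends the patient elsewhere if it is full. The planner knows the mean length of stay, but not its distribution. She uses Erlang's formula, and argues that regular referrals can only be easier to accommodate than Poisson ones. The argument is not sound as it stands: an interarrival time can be less variable than the exponential one, in the convex order, and still cause more losses (Remark \ref{r:convex}). Our main result shows that her conclusion is correct nevertheless. It holds for every holding time distribution as soon as the interarrival time is new better than used in expectation (NBUE).

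We were led to this question by the machine repair problem in the form studied by Vlasiou and Adan \cite{VA}, and later by Dorsman, Perel and Vlasiou \cite{DPV}. A server attends $N$ service points. At each point a customer is prepared and then waits for service, and the quantity of interest is the time that the server spends waiting. For two points, Vlasiou and Adan found numerically that the mean waiting time is almost unaffected by the variability of the preparation time, in contrast to the system in which the server has to alternate. They explained this by viewing the server as the source of a loss system. The explanation is exact only for exponential service times, so it leaves open the direction and the size of the deviation. We bound both.

Several special cases are classical. With exponential holding times, the comparison with Erlang's formula can be read off from the formula of Palm and Tak\'acs \cite{Tak62}. With one server, it is a standard bound on the renewal function \cite{BP}. For many servers and general holding times there are heavy-traffic approximations, which suggest that smooth input reduces the loss \cite{Whitt}, but to our knowledge no corresponding inequality. For the machine repair problem the closest result is that of Righter and Shanthikumar \cite{RS}. They proved that service times with an increasing (decreasing) likelihood ratio give a closed network a larger (smaller) throughput than exponential ones. They also showed that the comparison of service disciplines behind their proof fails if only an increasing failure rate is assumed. For the machine repair problem we prove the throughput inequality under that weaker assumption, and for two service points under the NBUE assumption.

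The proof for the loss system rests on one structural fact. Whatever the interarrival and holding time distributions, the expected number of future losses is a conditionally positive definite function of the remaining holding times of any two servers. This property contains the theorem of Wolff and Wang \cite{WW} that the loss probability is convex in the number of servers. The idea of carrying positive definiteness through the dynamics of a particle system comes from Liggett's work on symmetric exclusion \cite[Section VIII.1]{Lig}.

Section \ref{s:models} describes the two models. In Section \ref{s:loss} we prove the Erlang bounds for the loss system, and in Section \ref{s:repair} those for the machine repair problem. In Section \ref{s:comparison} we show that the bounds are sharp, and we give a two-moment bound for both models that needs no ageing assumption. Section \ref{s:numerical} returns to the setting of \cite{VA}.

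\section{The models}\label{s:models}
Let $A$ and $B$ be nonnegative random variables with means $a,b\in(0,\infty)$, and put $\rho=b/a$. Let $\{A_n\}$ and $\{B_n\}$ be independent sequences of i.i.d.\ copies of $A$ and $B$. We write $\bar F_X(x)=\p[X>x]$, and $X^e$ for a random variable with density $\bar F_X/\e[X]$. Then, for bounded measurable $g$,
\begin{equation}\label{eq:equil}
\e\Big[\int_0^X g(t)\,dt\Big]=\e[X]\,\e[g(X^e)].
\end{equation}
The variable $A$ is NBUE if $A^e\leqslant_{st}A$, and NWUE if $A^e\geqslant_{st}A$. It has an increasing failure rate (IFR) if $\log\bar F_A$ is concave, and a decreasing failure rate (DFR) if $\log\bar F_A$ is convex on $[0,\infty)$. IFR implies NBUE, and DFR implies NWUE \cite{BP}. Constant, uniform and Erlang variables are IFR, and hyperexponential variables are DFR. Erlang's formula is $\Er_N=\Er_N(\rho)=p_N$, where
\[
p_k=\frac{\rho^k/k!}{\sum_{i=0}^N\rho^i/i!},\qquad k=0,\ldots,N.
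\]

\subsection{Losses}
The loss system has $N$ servers and no waiting room. The interarrival times are $A_n$, and the $j$-th accepted customer holds a server for a time $B_j$. A server that becomes free at an arrival instant is available to that arrival, and simultaneous arrivals are handled one by one. The state is the vector $\br\in[0,\infty)^N$ of remaining holding times seen by an arrival, taken up to permutation. A zero entry stands for a free server.

Let $V_n(\br)$ be the expected number of losses among $n$ consecutive arrivals, the first of which sees $\br$. The loss probability is $L_N=\lim_n V_n(\mathbf 0)/n$. We check in Section \ref{ss:class} that the limit exists and is the same for every initial distribution.

Let $\pi$ be the law of the state in which, with probability $p_k$, exactly $k$ entries are independent copies of $B^e$ and the others are zero. We use Erlang's theorem in the following form \cite{Sev,Tak69}: \emph{if $A$ is exponential, then $\pi$ is invariant for the sequence of states seen by the arrivals.} In that case $L_N=\Er_N$.

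\subsection{Waiting times of the server}
In the machine repair problem there are $N$ service points, which are first ready at times $r_1,\ldots,r_N\geqslant 0$. The server works whenever a customer is ready. The $n$-th service takes a time $A_n$ and ends at time $D_n$. The point that it vacates then starts a preparation of length $B_n$. Thus $D_0=0$ and
\begin{equation}\label{eq:rec}
D_n=\max\{D_{n-1},T_n\}+A_n,
\end{equation}
where $T_n$ is the $n$-th smallest of the numbers $r_1,\ldots,r_N,D_1+B_1,\ldots,D_{n-1}+B_{n-1}$. By induction, $D_n$ is nondecreasing in all these data. Moreover, for two sets of data,
\begin{equation}\label{eq:lip}
|D_n-D_n'|\leqslant\max_i|r_i-r_i'|+\sum_{j\leqslant n}\big(|A_j-A_j'|+|B_j-B_j'|\big).
\end{equation}

If all $r_i$ are zero, the process $D_n$ is superadditive and at most $\sum_{j\leqslant n}(A_j+B_j)$. By the subadditive ergodic theorem, $D_n/n$ converges almost surely and in $L^1$ to a constant $a+w_N$. By \eqref{eq:lip} the limit is the same for all $r_1,\ldots,r_N$. Here $w_N$ is the mean waiting time of the server per customer. The throughput and the idle fraction of the server are
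\[
\theta_N=\frac1{a+w_N},\qquad I_N=1-a\theta_N=\frac{w_N}{a+w_N}.
\]
For exponential $A$ we have $I_N=\Er_N$, whatever the distribution of $B$; see \cite{Kelly}.

In the long run an accepted customer occupies one of $N$ servers for a mean time $b$. In the second model a customer occupies one of $N$ points for a mean time of at least $a+b$. Hence
\begin{equation}\label{eq:lower}
L_N\geqslant\Big(1-\frac N\rho\Big)^+,\qquad I_N\geqslant\Big(1-\frac N{1+\rho}\Big)^+.
\end{equation}

\section{The loss system}\label{s:loss}
We first establish a property of $V_n$ that holds for all distributions of $A$ and $B$. We then integrate $V_n$ against $\pi$. In this way the stationary distribution of the $GI/GI/N/N$ system is never needed.

\subsection{The expected number of losses}\label{ss:class}
For a bounded symmetric function $U$ on $[0,\infty)^N$, define
\[
SU(\br)=\e[U((\br-A)^+)],
\]
where the subtraction and the positive part act on every coordinate. Define also the symmetric function $\Gamma U$ by
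\[
\Gamma U(\br)=1+U(\br)\quad\text{if all $r_i>0$},\qquad \Gamma U(0,\bz)=\e[U(B,\bz)].
\]
Then $V_0=0$ and $V_{n+1}=\Gamma SV_n$.

Let $\C$ be the class of bounded, measurable, symmetric functions $U$ with the following properties.
\begin{itemize}
\item[(C1)] $U$ is nondecreasing in every coordinate.
\item[(C2)] $\e[U(B,\bz)]\leqslant1+U(0,\bz)$ for all $\bz\in[0,\infty)^{N-1}$.
\item[(C3)] For all $\bz\in[0,\infty)^{N-2}$ and all finite signed measures $\sigma$ on $[0,\infty)$ with total mass zero,
\[
\iint U(x,y,\bz)\,\sigma(dx)\,\sigma(dy)\geqslant0.
\]
\end{itemize}
For $N=1$ the last condition is void.

\begin{lemma}\label{l:class}
The operators $S$ and $\Gamma$ map $\C$ into itself. Hence $V_n\in\C$ for all $n$.
\end{lemma}

\begin{proof}
Let $U\in\C$. Clearly $SU$ satisfies (C1). It satisfies (C3), because the image of $\sigma$ under $x\mapsto(x-t)^+$ again has mass zero. It satisfies (C2), because
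\[
\e[U((B-t)^+,(\bz-t)^+)]\leqslant\e[U(B,(\bz-t)^+)]\leqslant1+U(0,(\bz-t)^+).
\]

Now consider $\Gamma U$. In each of the three conditions, suppose first that the vector $\bz$ of fixed coordinates has a zero entry. The arrival can then be assigned to that server, whatever the values of the free coordinates. So $\Gamma U$, as a function of the free coordinates, is an average of functions $U(\,\cdot\,,\bz')$, and the condition is inherited from $U$. From now on all entries of $\bz$ are positive.

For $x>0$ we have $\Gamma U(x,\bz)=1+U(x,\bz)$. For $x=0$, (C2) gives $\Gamma U(0,\bz)\leqslant1+U(0,\bz)$. This proves (C1). It also shows that
\[
\e[\Gamma U(B,\bz)]\leqslant1+\e[U(B,\bz)]=1+\Gamma U(0,\bz),
\]
which is (C2).

For (C3), let $B'$ be an independent copy of $B$. Put $\hat x=x$ for $x>0$ and $\hat x=B$ for $x=0$. Define $\hat y$ in the same way with $B'$. We claim that
\begin{equation}\label{eq:key}
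\Gamma U(x,y,\bz)=\e[U(\hat x,\hat y,\bz)]+\one_{\{x>0\}}+\one_{\{y>0\}}-1+\kappa\,\one_{\{x=y=0\}},
\end{equation}
where
\[
\kappa=1+\e[U(B,0,\bz)]-\e[U(B,B',\bz)].
\]
Indeed, if $x,y>0$, both sides equal $1+U(x,y,\bz)$. If $x=0<y$, both equal $\e[U(B,y,\bz)]$, and the case $y=0<x$ is symmetric. If $x=y=0$, both equal $\e[U(B,0,\bz)]$. By (C2) we have $\kappa\geqslant0$.

Integrate \eqref{eq:key} against $\sigma\otimes\sigma$. The terms that depend on at most one variable vanish, and we obtain
\[
\iint\Gamma U(x,y,\bz)\,\sigma(dx)\sigma(dy)=\iint U(x,y,\bz)\,\hat\sigma(dx)\hat\sigma(dy)+\kappa\,\sigma(\{0\})^2.
\]
Here $\hat\sigma$ arises from $\sigma$ by redistributing its mass at zero according to the law of $B$. Since $\hat\sigma$ has total mass zero, both terms on the right are nonnegative.
\end{proof}

By (C1) we have $V_{n+m}(\mathbf0)\geqslant V_n(\mathbf0)+V_m(\mathbf0)$, so the limit $L_N$ exists. Let $x=\max_ir_i$, and let $\nu_x$ be the number of arrivals in $[0,x)$. Starting from $(x,\ldots,x)$, these arrivals are lost and the next one finds the system empty. Therefore
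\[
V_n(\mathbf0)\leqslant V_n(\br)\leqslant V_n(\mathbf0)+\e[\min\{n,\nu_x\}].
\]
By bounded convergence, $n^{-1}\int V_n\,d\mu\to L_N$ for every initial distribution $\mu$. In particular, $L_N$ is the loss probability of every stationary version of the system.

\subsection{Comparison with Poisson arrivals}
Suppose that the system is in the state $\pi$ and that no customer arrives for a time $t$. The next lemma says that the benefit of this pause is concave in $t$.

\begin{lemma}\label{l:convex}
For $U\in\C$, the function $u(t)=\int U((\br-t)^+)\,\pi(d\br)$ is convex on $[0,\infty)$.
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $[0,\infty)$, put
\[
\Phi_k(\mu)=\int U(x_1,\ldots,x_k,0,\ldots,0)\,\mu(dx_1)\cdots\mu(dx_k).
\]
By (C1), $\Phi_k$ is nondecreasing in the stochastic order. It is also convex. This is trivial for $k\leqslant1$. For $k\geqslant2$, the second derivative of $\Phi_k$ along a segment with direction $\sigma=\mu'-\mu$ is $k(k-1)$ times an average of the double integrals in (C3).

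Let $\mu_t$ be the law of $(B^e-t)^+$, so that $u(t)=\sum_kp_k\Phi_k(\mu_t)$. The tail $\mu_t((x,\infty))=\p[B^e>t+x]$ is convex in $t$, because the density of $B^e$ is nonincreasing. Hence, for $0\leqslant\lambda\leqslant1$,
\[
\mu_{\lambda s+(1-\lambda)t}\leqslant_{st}\lambda\mu_s+(1-\lambda)\mu_t.
\]
Applying first the monotonicity and then the convexity of $\Phi_k$ completes the proof.
\end{proof}

\begin{theorem}[Loss system]\label{th:loss}
Let $N\geqslant1$, and let the holding time $B$ have any distribution with finite positive mean. If $A$ is NBUE, then $L_N\leqslant\Er_N$. If $A$ is NWUE, then $L_N\geqslant\Er_N$.
\end{theorem}

\begin{proof}
Fix $n$. Let $\pi^+$ be the law of the state just after an arrival that sees a state with law $\pi$. Put
\[
u(t)=\int V_n((\br-t)^+)\,\pi(d\br),\qquad \psi(t)=\int V_n((\br-t)^+)\,\pi^+(d\br).
\]
The function $u$ is convex by Lemmas \ref{l:class} and \ref{l:convex}, and $\psi$ is bounded and nonincreasing. An arrival that sees $\pi$ is lost with probability $\Er_N$, so
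\begin{equation}\label{eq:step}
\int V_{n+1}\,d\pi=\Er_N+\e[\psi(A)].
\end{equation}

By Erlang's theorem, an exponential time with mean $a$ turns $\pi^+$ back into $\pi$. Therefore
\[
u(t)=\frac1a\int_0^\infty e^{-x/a}\,\psi(t+x)\,dx,\qquad t\geqslant0.
\]
It follows that $u$ is Lipschitz, with one-sided derivatives $u'_\pm(t)=(u(t)-\psi(t\pm))/a$. Put $g=(u-\psi)/a$. Since $\psi$ is nonincreasing, $g\leqslant u_+'$ on $[0,\infty)$ and $g\geqslant u_-'$ on $(0,\infty)$. As $u$ is convex, $g$ is nondecreasing on $[0,\infty)$, and $u(t)=u(0)+\int_0^tg$. Now \eqref{eq:equil} gives
\[
\e[\psi(A)]=\e[u(A)]-a\,\e[g(A)]=u(0)+a\big(\e[g(A^e)]-\e[g(A)]\big).
\]
Since $u(0)=\int V_n\,d\pi$, equation \eqref{eq:step} becomes
\[
\int V_{n+1}\,d\pi-\int V_n\,d\pi=\Er_N+a\big(\e[g(A^e)]-\e[g(A)]\big).
\]
The last term is nonpositive if $A$ is NBUE, and nonnegative if $A$ is NWUE. Summing over $n$ shows that $\int V_n\,d\pi$ is at most, respectively at least, $n\Er_N$. Divide by $n$ and let $n\to\infty$.
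\end{proof}

In the NBUE case the proof gives $V_n(\mathbf0)\leqslant n\Er_N$ for every $n$. So for a system that starts empty, the bound also holds over every finite number of arrivals.

\begin{remark}\label{r:convex}
The NBUE assumption cannot be replaced by the convex order. Let $A$ be $1/3$ or $5/3$ with equal probabilities. Then $a=1$ and $\e[(A-x)^+]\leqslant e^{-x}$ for all $x\geqslant0$, so $A$ is smaller than the exponential variable in the convex order. Take $N=1$ and $B=2/5$. Each accepted customer causes one loss with probability $1/2$, and none otherwise. Thus $L_1=1/3$, while $\Er_1=2/7$.
\end{remark}

\section{The machine repair problem}\label{s:repair}
The machine repair problem differs from the loss system in one respect. When all $N$ points are in preparation, the renewal process of service completions stops, whereas the arrival process of the loss system runs on. The instants of the completions therefore depend on the state, and Lemma \ref{l:class} does not apply. We treat the model in three other ways.

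\subsection{Two service points}
This is the non-alternating system of \cite{VA}. Note that $I_2\leqslant\Er_2$ is equivalent to $w_2\leqslant b^2/(2(a+b))$.

\begin{theorem}[Two service points]\label{th:two}
Let $B$ have any distribution with finite positive mean. If $A$ is NBUE, then
\[
w_2\leqslant\frac{b^2}{2(a+b)}.
\]
If $A$ is NWUE, the reverse inequality holds.
\end{theorem}

\begin{proof}
Let $R$ be the remaining preparation time at the other point when a service ends. The server waits for a time $\min\{R,B\}$, and the next value of $R$ is $R'=(|R-B|-A)^+$. Let $v_n(r)$ be the expected sum of the next $n$ waiting times, given $R=r$. By \eqref{eq:rec}, $v_n$ is nondecreasing. Moreover $v_n\leqslant nb$, and $v_n(r)/n\to w_2$ for every $r$.

Put $H(x)=\int_x^\infty\bar F_B$. Let $R$ be distributed as $B^e$ with probability $b/(a+b)$, and let it be zero otherwise. Then $\p[R>x]=H(x)/(a+b)$, and
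\[
\e[\min\{R,B\}]=\frac1{a+b}\int_0^\infty H(x)\bar F_B(x)\,dx=\frac{b^2}{2(a+b)}.
\]
For independent $B^e$ and $B$ we have
\[
b\,\p[|B^e-B|>x]=\int_0^\infty\bar F_B(t+x)\big(\p[B<t]+\bar F_B(t)\big)\,dt=H(x).
\]
Hence $\p[|R-B|>x]=(H(x)+a\bar F_B(x))/(a+b)$. By \eqref{eq:equil}, $\e[H(x+A)]=H(x)-a\,\e[\bar F_B(x+A^e)]$. Consequently
\[
\p[R'>x]=\p[R>x]+\frac a{a+b}\big(\e[\bar F_B(x+A)]-\e[\bar F_B(x+A^e)]\big).
\]
If $A$ is NBUE, then $R'\leqslant_{st}R$, and so
\[
\e[v_{n+1}(R)]=\e[\min\{R,B\}]+\e[v_n(R')]\leqslant\frac{b^2}{2(a+b)}+\e[v_n(R)].
\]
Sum over $n$, divide by $n$ and use bounded convergence. If $A$ is NWUE, the inequalities are reversed.
\end{proof}

\subsection{Monotone failure rates}
Like Righter and Shanthikumar \cite{RS}, we compare the system with one that has a different service discipline and a product-form distribution. We make the comparison under that distribution, and not from every state. This is why a condition on the failure rate is enough.

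Describe the state by the remaining preparation times and by the list of remaining service times of the customers that are ready. The server works on the head of the list. In our model a customer whose preparation ends joins the back of the list. In the \emph{preemptive system} he joins the front, and the interrupted service is resumed later.

For $0\leqslant k<N$, let $\xi_k$ be the random state with $k$ remaining preparation times distributed as $B^e$ and with the list $(A,A_1^e,\ldots,A^e_{N-k-1})$, all these variables being independent. The following lemma is a form of a standard product-form result \cite{Kelly}. We verify it in Appendix \ref{a:pre}.

\begin{lemma}\label{l:pre}
Let $A$ and $B$ have densities. The preemptive system has a stationary version with throughput $(1-\Er_N)/a$ and with the following property. Let $0<\tau_1<\tau_2<\cdots$ be the instants at which a preparation ends, and let $x_j$ be the state just after $\tau_j$. Then, for bounded measurable $\phi$,
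\[
\e\Big[\sum_{j:\,\tau_j\leqslant t}\phi(\tau_j,x_j)\Big]=\sum_{k=0}^{N-1}\frac{p_k}a\int_0^t\e[\phi(s,\xi_k)]\,ds.
\]
\end{lemma}

\begin{theorem}[Any number of service points]\label{th:ifr}
Let $N\geqslant1$, and let $B$ have any distribution with finite positive mean. If $A$ is IFR, then $I_N\leqslant\Er_N$. If $A$ is DFR, then $I_N\geqslant\Er_N$.
\end{theorem}

\begin{proof}
By \eqref{eq:lip}, $w_N$ is continuous under $L^1$ approximation of $A$ and $B$. We may therefore assume that both have densities. To achieve this, add a small independent exponential variable to $B$, and also to $A$ in the IFR case. In the DFR case, replace a possible atom of $A$ at zero by a small exponential variable. These operations preserve the IFR and the DFR property, respectively \cite{BP}. Write the density of $A$ as $h\bar F_A$, where $h$ is monotone on $\{\bar F_A>0\}$. We treat the case of nondecreasing $h$; in the other case the inequalities for expectations are reversed.

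Let $m_s(x)$ be the expected number of service completions in a time $s$, starting from the state $x$, when all later customers join the back of the list. This number of completions is at most $N$ plus the number of renewals in $[0,s]$ of an i.i.d.\ sequence of service times. In particular, $m_s(x)$ is bounded for bounded $s$.

Fix $s$ and all of the state except two adjacent entries $y,z$ of the list, and write $G(y,z)$ for $m_s(x)$. Putting the smaller entry first advances one completion and leaves the other completions from the list unchanged. By \eqref{eq:rec} it delays no later completion. Hence $G(y,z)\geqslant G(z,y)$ for $y\leqslant z$. For independent $A$ and $A^e$ this gives
\begin{multline}\label{eq:swap}
\e[G(A^e,A)]-\e[G(A,A^e)]\\
=\frac1a\iint_{y<z}\big(G(y,z)-G(z,y)\big)\big(h(z)-h(y)\big)\bar F_A(y)\bar F_A(z)\,dy\,dz\geqslant0.
\end{multline}
Let $x^*$ be the state $x$ with the head of the list moved to the back. Applying \eqref{eq:swap} $N-k-1$ times, we obtain
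\begin{equation}\label{eq:swapall}
\e[m_s(\xi_k^*)]\geqslant\e[m_s(\xi_k)].
\end{equation}

Now start from the stationary state of the preemptive system. Let the first $j$ customers whose preparation ends join the front, and let all later ones join the back. Let $z_j$ be the expected number of completions in $(0,t]$. By the Markov property at $\tau_j$,
\[
z_j-z_{j-1}=\e\big[m_{t-\tau_j}(x_j)-m_{t-\tau_j}(x_j^*)\,;\ \tau_j\leqslant t\big].
\]
Since $m$ is bounded and $\tau_j\to\infty$, the numbers $z_j$ tend to the value for the preemptive system, which is $t(1-\Er_N)/a$. Summing over $j$ and using Lemma \ref{l:pre} and \eqref{eq:swapall}, we find
\[
\frac{t(1-\Er_N)}a-z_0=\sum_{k=0}^{N-1}\frac{p_k}a\int_0^t\e[m_s(\xi_k)-m_s(\xi_k^*)]\,ds\leqslant0.
\]
The system with $j=0$ is our model, apart from its initial state and at most $N$ initial service times. By \eqref{eq:lip}, its number of completions divided by $t$ tends to $\theta_N$ almost surely. The renewal bound above gives uniform integrability, so $z_0/t\to\theta_N$. Hence $a\theta_N\geqslant1-\Er_N$.
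\end{proof}

\subsection{Coupling with the loss system}
The difference between the two models costs at most one server.

\begin{lemma}\label{l:couple}
For all distributions of $A$ and $B$ and all $N\geqslant2$, we have $I_N\leqslant L_{N-1}$.
\end{lemma}

\begin{proof}
Run a loss system with $N-1$ servers from the empty state, with the first arrival after one interarrival time. Let $\sigma_n$ be the instant of the $n$-th acceptance, and put $\sigma_0=0$. Let $B_n$ be the corresponding holding time, and let $\tilde A_n$ be the first interarrival time after acceptance $n-1$ (after time zero if $n=1$). Each of these variables is selected before its value is revealed. So $\{\tilde A_n\}$ and $\{B_n\}$ are independent i.i.d.\ sequences distributed as $A$ and $B$. Use them in \eqref{eq:rec}, with all $r_i=0$.

We claim that $D_n\leqslant\sigma_n$. Suppose that this holds for all smaller indices. At most $N-1$ of the numbers $\sigma_j+B_j$ with $j<n$ exceed $\sigma_{n-1}$. The same is then true of the numbers $D_j+B_j$. Since $T_n$ is the $n$-th smallest of $N+n-1$ numbers, $T_n\leqslant\sigma_{n-1}$. Hence $D_n\leqslant\sigma_{n-1}+\tilde A_n\leqslant\sigma_n$.

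It follows that the upper limit of the fraction of accepted arrivals is at most $a\theta_N$ almost surely. By Fatou's lemma, $1-L_{N-1}\leqslant a\theta_N$.
\end{proof}

Together with Theorem \ref{th:loss} this gives the following.

\begin{corollary}\label{c:nbue}
If $A$ is NBUE and $N\geqslant2$, then $I_N\leqslant\Er_{N-1}$ for every distribution of $B$ with finite positive mean.
\end{corollary}

\begin{remark}
We have not been able to decide whether $I_N\leqslant\Er_N$ holds for all NBUE service times when $N\geqslant3$.
\end{remark}

\section{Performance comparison}\label{s:comparison}
We now fix the distribution of $A$ and the mean $b$, and ask how far the performance can vary with the distribution of $B$.

\subsection{Sharpness}
Let $B^{(\varepsilon)}$ be zero with probability $1-\varepsilon$, and otherwise exponential with mean $b/\varepsilon$.

\begin{theorem}\label{th:sharp}
Let $A$ have any distribution with finite positive mean, and let $B=B^{(\varepsilon)}$. Then both $L_N$ and $I_N$ tend to $\Er_N$ as $\varepsilon\to0$.
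\end{theorem}

\begin{proof}
Let $\alpha$ be the Laplace transform of $A$. Let $A^{(\varepsilon)}$ be $\varepsilon$ times the sum of a geometric number, with mean $1/\varepsilon$, of copies of $A$. Its mean is $a$, and its transform $\alpha_\varepsilon$ satisfies
\begin{equation}\label{eq:renyi}
\frac{1-\alpha_\varepsilon(s)}{\alpha_\varepsilon(s)}=\frac{1-\alpha(\varepsilon s)}{\varepsilon\,\alpha(\varepsilon s)}\longrightarrow as .
\end{equation}

In the loss system, give every arrival a holding time in advance. Customers with zero holding time do not change the state, and they have the same loss probability as the others. After rescaling time, $L_N$ is therefore the loss probability for interarrival times $A^{(\varepsilon)}$ and exponential holding times with mean $b$. The Palm--Tak\'acs formula \cite{Tak62} and \eqref{eq:renyi} give
\[
\frac1{L_N}=\sum_{j=0}^N\binom Nj\prod_{i=1}^j\frac{1-\alpha_\varepsilon(i/b)}{\alpha_\varepsilon(i/b)}\longrightarrow\sum_{j=0}^N\binom Nj\frac{j!}{\rho^j}=\frac1{\Er_N}.
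\]

In the machine repair problem, merge every service that is followed by a zero preparation time with the next one. After rescaling time we obtain service times $A^{(\varepsilon)}$ and exponential preparation times with mean $b$, with the same idle fraction. By \eqref{eq:renyi}, $A^{(\varepsilon)}$ converges in distribution to an exponential variable with the same mean. It therefore converges in $L^1$ under a suitable coupling, and \eqref{eq:lip} gives $I_N\to\Er_N$.
\end{proof}

Thus, for each NBUE interarrival time, Erlang's formula is exactly the supremum of the loss probability over all holding times with mean $b$. For each NWUE interarrival time it is the infimum. The bounds of Theorems \ref{th:two} and \ref{th:ifr} are sharp in the same sense. In the setting of Corollary \ref{c:nbue}, the supremum of $I_N$ lies between $\Er_N$ and $\Er_{N-1}$.

\subsection{Two-moment bounds}
Without an ageing assumption we can still compare the input with a Poisson stream, if we give up a few servers. The result is a counterpart, for our two models, of the universal bounds for the $GI/GI/N$ queue in \cite{LG,Hong}. It uses no moment of $B$ beyond the first. The coupling in the proof is of the kind used by Sonderman \cite{Son} for queues with a finite waiting room.

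\begin{theorem}\label{th:moment}
Let $A$ have finite squared coefficient of variation $c_A^2$, and let $B$ have any distribution with finite positive mean. For all integers $1\leqslant K<N$,
\begin{equation}\label{eq:buffer}
L_N\leqslant\Er_{N-K}+\frac{1+c_A^2}{2K}.
\end{equation}
Furthermore, for every $N\geqslant1$ and with $\delta=\sqrt{(1+c_A^2)/N}$, both $L_N$ and $I_N$ lie in the interval
\begin{equation}\label{eq:interval}
\big[(1-N/\rho)^+,\ (1-N/\rho)^++3\delta\big],
\end{equation}
and the throughput of the machine repair problem satisfies
\begin{equation}\label{eq:theta}
(1-3\delta)\min\{1/a,N/b\}\leqslant\theta_N\leqslant\min\{1/a,N/b\}.
\end{equation}
\end{theorem}

\begin{proof}
We build an auxiliary system, initially empty, with the same arrivals. They enter a buffer with $K$ places and are discarded if it is full. An independent Poisson stream of tokens, with rate $1/a$, is offered to a loss system with $N-K$ servers and holding times distributed as $B$. Every token removes the oldest customer from the buffer, if there is one. Call a customer \emph{served} if he is removed by a token that is accepted.

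Let $k_j$ be the arrival index of the $j$-th served customer, and let $B_j$ be the holding time of his token. Given the arrivals, the $B_j$ are i.i.d. We can therefore give the holding time $B_j$ to the $j$-th accepted customer of the original system with $N$ servers, also started empty. Let $i_j$ be the arrival index of that customer.

We claim that $i_j\leqslant k_j$. Suppose that this holds for all smaller indices, and that the original system has accepted only $j-1$ customers before arrival $k_j$. Assume that the $l$-th of them is still in service at this arrival. The $l$-th served customer has the same holding time and starts it no earlier, so he is still in the buffer or his token is still in service. Arrival $k_j$ finds a place in the buffer, so there are at most $(K-1)+(N-K)$ such indices $l$. Hence the original system accepts arrival $k_j$, which proves the claim.

Consequently, the number of losses among the first $n$ arrivals is at most the sum of three terms: the number discarded at the buffer, the number of tokens rejected up to the $n$-th arrival, and $K$. By Erlang's theorem the second term has mean $n\Er_{N-K}+o(n)$.

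For the first term, let $X_n$ be the buffer content seen by the $n$-th arrival. Then $X_1=0$ and
\[
X_{n+1}=\big(X_n-\one_{\{X_n=K\}}+1-Y_n\big)^+ ,
\]
where the number $Y_n$ of tokens between the two arrivals is independent of $X_n$. It has mean $1$ and variance $1+c_A^2$. The function $f(x)=x(x+1)$ satisfies $f(x^+)\leqslant f(x)$ on the integers, and $f(K-1)=f(K)-2K$. Therefore
\[
\e[f(X_{n+1})]\leqslant\e[f(X_n)]-2K\,\p[X_n=K]+1+c_A^2 .
\]
Summing gives $\sum_{i\leqslant n}\p[X_i=K]\leqslant n(1+c_A^2)/(2K)$, and \eqref{eq:buffer} follows.

The lower bound in \eqref{eq:interval} follows from \eqref{eq:lower}. For the upper bound we may assume that $\delta\leqslant1/3$, so that $N\geqslant9$. Put $y=N\delta/\sqrt2$ and $K=\lceil y\rceil$. Then $3\leqslant K\leqslant N-2$. By \eqref{eq:buffer}, Lemma \ref{l:couple} and the inequality $\Er_{N-K}\leqslant\Er_{N-K-1}$, both $L_N$ and $I_N$ are at most $\Er_{N-K-1}+y^2/(NK)$. By Appendix \ref{a:erl}, this exceeds $(1-N/\rho)^+$ by at most
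\[
\frac1N\Big(K+1+\frac{y^2}K\Big)+\frac1{\sqrt N}\leqslant\frac1N\Big(2y+\frac43\Big)+\frac1{\sqrt N}\leqslant\Big(\sqrt2+\frac49+1\Big)\delta<3\delta .
\]
Here we used $K+y^2/K=2y+(K-y)^2/K$ and $1/N\leqslant\delta^2\leqslant\delta/3$.

The upper bound in \eqref{eq:theta} follows from \eqref{eq:lower}. If $\rho\leqslant N$, the lower bound follows from $I_N\leqslant3\delta$. If $\rho>N$, multiply all service times by $\rho/N$. This does not increase the throughput, leaves $c_A^2$ unchanged, and reduces the claim to the case $\rho=N$.
\end{proof}

The order $N^{-1/2}$ cannot be improved for any $A$. This follows from Theorem \ref{th:sharp} with $\rho=N$, since $\Er_N(N)\sim\sqrt{2/(\pi N)}$.

\section{Numerical results}\label{s:numerical}
Consider two service points and NBUE service times. By \eqref{eq:lower} and Theorem \ref{th:two},
\[
\frac{(b-a)^+}2\leqslant w_2\leqslant\frac{b^2}{2(a+b)} .
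\]
The length of this interval is $\min\{a,b\}^2/(2(a+b))$. So no change in the shape of the preparation time distribution can move the mean waiting time by more than a quarter of a mean service time.

The alternating system of \cite{VA}, in which $W_{n+1}=(B_{n+1}-A_n-W_n)^+$, behaves differently. Its mean waiting time is at most $b$. For $B=B^{(\varepsilon)}$, a nonzero preparation time follows a zero one with probability $\varepsilon(1-\varepsilon)$, so the mean waiting time is at least $(1-\varepsilon)(b-\varepsilon a)$. Its supremum over all preparation times with mean $b$ is therefore $b$. Table \ref{t:values} compares the two systems in the range of $a/b$ used in \cite[Section 6]{VA}.

\begin{table}[ht]
\begin{tabular}{c|cc|c}
 & \multicolumn{2}{c|}{machine repair} & alternating\\
$a/b$ & lower bound & supremum & supremum\\ \hline
0.4 & 0.750 & 0.893 & 2.500\\
0.8 & 0.125 & 0.347 & 1.250\\
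1.2 & 0 & 0.189 & 0.833
\end{tabular}
\medskip
\caption{Mean waiting time of the server divided by $a$, over all preparation times with mean $b$, for any NBUE service time.}\label{t:values}
\end{table}

\appendix
\section{The preemptive system}\label{a:pre}
\begin{proof}[Proof of Lemma \ref{l:pre}]
Let $Z_1,\ldots,Z_d$ be positive random variables with densities and finite means $\mu_1,\ldots,\mu_d$. Consider $d$ clocks whose initial values are distributed according to the measure
\[
\sum_{i=1}^d\frac1{\mu_i}\,\mathrm{Law}(Z_1^e,\ldots,Z_{i-1}^e,Z_i,Z_{i+1}^e,\ldots,Z_d^e),
\]
with independent coordinates in each term. Run them down at unit speed until one of them expires. The mass of the event that clock $j$ expires first, and that each other clock $l$ then shows more than $x_l$, is
\begin{equation}\label{eq:clocks}
-\frac1{\mu_j}\int_0^\infty\frac d{dt}\Big(\bar F_{Z_j}(t)\prod_{l\ne j}\p[Z_l^e>t+x_l]\Big)dt=\frac1{\mu_j}\prod_{l\ne j}\p[Z^e_l>x_l].
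\end{equation}
Indeed, the $d$ terms of the derivative correspond to the $d$ terms of the initial measure. In the same way, the integral of the time until the first expiry is $-\int_0^\infty\frac d{dt}\prod_l\p[Z^e_l>t]\,dt=1$.

Now observe the preemptive system just after its events. For $k>0$, let $\eta_k$ be the random state with preparation times $B,B_1^e,\ldots,B_{k-1}^e$ and a list of $N-k$ copies of $A^e$, all independent. Consider the finite measure
\[
\Lambda=\sum_{k=0}^{N-1}\frac{p_k}a\,\mathrm{Law}(\xi_k)+\sum_{k=1}^N\frac{kp_k}b\,\mathrm{Law}(\eta_k).
\]
On the states with $k$ preparations, the running clocks are these preparations and, if $k<N$, the head of the list. Under $\Lambda$ they are distributed as above, with weight $p_k$. We can therefore apply \eqref{eq:clocks}.

The next event is the end of a preparation with mass $kp_k/b=p_{k-1}/a$, and the new state is then distributed as $\xi_{k-1}$. It is a service completion with mass $p_k/a=(k+1)p_{k+1}/b$, and the new state is then distributed as $\eta_{k+1}$. So $\Lambda$ is invariant for the embedded chain. The $\Lambda$-integral of the time to the next event is $\sum_kp_k=1$.

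By the Palm inversion formula \cite[Chapter 1]{BB}, there is a stationary version in which the events, marked by the subsequent states, have intensity $dt\,\Lambda(dx)$. The first sum in $\Lambda$ belongs to the ends of preparations, which gives the formula in the lemma. The second sum belongs to the service completions, and its total mass is $\sum_{k<N}p_k/a=(1-\Er_N)/a$.
\end{proof}

\section{An estimate for Erlang's formula}\label{a:erl}
We show that, for $1\leqslant M\leqslant N$,
\begin{equation}\label{eq:est}
\Er_M(\rho)\leqslant\Big(1-\frac N\rho\Big)^++\frac{N-M}N+\frac1{\sqrt N}.
\end{equation}
We have $1/\Er_M(M)=1+\sum_{j\geqslant1}q_j$, where $q_j=\prod_{i<j}(1-i/M)$. Since $jq_j=M(q_j-q_{j+1})$ and $q_{i+j-1}\leqslant q_iq_j$,
\[
M=\sum_{j\geqslant1}jq_j=\sum_{i,j\geqslant1}q_{i+j-1}\leqslant\Big(\sum_{j\geqslant1}q_j\Big)^2.
\]
Hence $\Er_M(M)\leqslant M^{-1/2}$. The truncated Poisson law increases stochastically with $\rho$. So both its top probability $\Er_M(\rho)$ and its mean $\rho(1-\Er_M(\rho))$ increase with $\rho$. It follows that
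\[
1-\Er_M(\rho)\geqslant\min\{1,M/\rho\}\big(1-M^{-1/2}\big)\geqslant\min\{1,N/\rho\}\,\frac{M-\sqrt M}N,
\]
which implies \eqref{eq:est}.

\end{document}
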